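\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{exa}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\cert}{\mathrm{cert}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Fragility of Explicit Knowledge over Independent Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Awareness Logic with Partitions and Chains ($\mathcal{ALPC}$), an agent who overlooks an atomic proposition can lose explicit knowledge of other propositions of which she is still aware. This paper asks how much unawareness it takes to erase her explicit knowledge, and what is left when it is not erased.

We answer both questions for finitely many logically independent atoms, that is, for models in which every valuation occurs. Suppose that the agent's information divides the valuations into $k$ cells. Unawareness of $\lfloor k/2\rfloor$ well-chosen atoms always leaves her with no propositional knowledge except tautologies, and this number is optimal. For $2^b$ cells of equal size, the optimal number is $\Theta(b^2)$. Next, suppose that she has at most $2^b$ cells of arbitrary sizes and overlooks each atom independently with probability $\eps$. At any fixed world, with probability at least $0.99$, everything she explicitly knows, nested knowledge included, follows in the model from $O(b^2/\eps)$ true literals. This is optimal up to a constant factor for $\eps\le 1/b$, and up to a factor $O(\log b)$ for $\eps\le 1/8$. None of these bounds depends on the number of atoms. They fail for the explicit knowledge of Fagin and Halpern, and they fail without independence.
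\end{abstract}

\section{Introduction}

Logics of awareness separate what an agent's information entails, her \textit{implicit knowledge}, from what she can use, her \textit{explicit knowledge}. For Fagin and Halpern \cite{FH}, awareness is a filter: explicit knowledge is implicit knowledge of which the agent is aware. When awareness is generated by atomic propositions, overlooking an atom costs the agent exactly the formulas that mention it.

Kubono's logic $\mathcal{ALPC}$ \cite{Kubono}, which builds on \cite{KRT}, gives unawareness a second effect. An agent confuses worlds that differ only in atoms she overlooks, and this confusion is closed transitively together with her ordinary uncertainty. Moreover, awareness is indexed by chains of agents, so one agent with one body of information is evaluated under many awareness sets, namely those that others attribute to her. What others can say about her knowledge therefore depends on how it varies with the awareness set. The following example shows that it can vary sharply.

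\begin{exa}
Four players each play the other three once, without draws. Agent $j$ is told which player, if any, is undefeated. In fact it is player $1$. Agent $i$ sees all six results, and believes that $j$ has overlooked the match between $1$ and $2$ and the match between $3$ and $4$.
\end{exa}

In the logic of \cite{FH}, an agent who overlooks these two matches still explicitly knows that $1$ beat $3$ and $4$. In $\mathcal{ALPC}$, the agent $j$ whom $i$ imagines knows nothing about any result. We ask whether such a collapse is an accident of the example. How many atoms must be hidden from an agent to erase her explicit knowledge? If the hidden atoms are not chosen for this purpose, how complicated can her remaining knowledge be?

We study these questions in \textit{full} models, where the set of atoms is finite and every valuation occurs at some world. The agent's information then induces a partition of the valuations into \textit{cells}. We put no restriction on how the cells are defined.
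\begin{itemize}
\item For $k$ cells, the number of atoms that must be hidden is exactly $\lfloor k/2\rfloor$ in the worst case (Theorem~\ref{t:half}). If every cell contains at least a $2^{-b}$ fraction of the valuations, the worst case is $\Theta(b\log(1+k/b))$. For $2^b$ equal cells it is $\Theta(b^2)$ (Theorem~\ref{t:quad}). Thus $b$ bits of information can withstand the loss of far more than $b$ atoms.
\item Suppose that there are at most $2^b$ cells and that each atom is hidden independently with probability $\eps$. At a fixed world, with probability at least $0.99$, some $O(b^2/\eps)$ true literals entail in the model all that the agent explicitly knows (Theorem~\ref{t:cert}). The order is optimal for $\eps\le1/b$, and optimal up to $O(\log b)$ for $\eps\le1/8$ (Theorem~\ref{t:low}). With the same probability, a decision tree of depth $O((b/\eps)^3)$ determines her explicit knowledge at all worlds at once (Theorem~\ref{t:tree}).
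\item If such a random loss occurs at every step of a chain, then after $O(\eps^{-1}\log(2b))$ steps an imagined agent with at most $2^b$ cells has, with probability at least $0.99$, no propositional knowledge except tautologies (Theorem~\ref{t:chain}).
\end{itemize}
These results give a quantitative sense to the thesis of \cite{Kubono} that limited awareness limits reasoning. Nothing similar holds for the filter of \cite{FH}. There, an agent who is told whether all atoms are true, and hears that they are, explicitly knows every atom of which she is aware, although she has only two cells.

\paragraph*{Overview}
Section 2 recalls $\mathcal{ALPC}$ and turns our questions into questions about partitions of a cube. Section 3 treats chosen unawareness, and Section 4 treats random unawareness. Section 5 discusses earlier work and the origin of our techniques. Section 6 concludes.

\section{Explicit Knowledge in Full Models}

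\subsection{Language}
Let $\mathcal P$ be a finite set of atoms and $\mathcal G$ a finite set of agents. A \textit{chain} $\theta$ is a non-empty finite sequence of agents, taken up to collapsing immediate repetitions. Fix a finite set of chains. Formulas are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid I_i\varphi\mid A_\theta\varphi\mid E_\theta\varphi .
\]
The three operators express implicit knowledge, awareness and explicit knowledge. For instance, $E_{(i,j)}\varphi$ says that $j$ would explicitly know $\varphi$ if she had the awareness that $i$ attributes to her. The language of \cite{Kubono} has two auxiliary operators and a restriction on nesting. Neither affects our results, which concern the relation that interprets $E_\theta$.

\subsection{Semantics}
\begin{df}[\cite{Kubono}]
A model $M$ consists of a non-empty set $W$, equivalence relations $\sim_i$ on $W$, a valuation $V:\mathcal P\to2^W$, and sets $\mathscr A_\theta\subseteq\mathcal P$ such that $\mathscr A_{\theta'}\subseteq\mathscr A_\theta$ whenever $\theta$ is a prefix of $\theta'$. Write $w\approx_\theta v$ if $w$ and $v$ agree on all atoms in $\mathscr A_\theta$. Let $R_\theta$ be the equivalence relation generated by $\approx_\theta$ and $\sim_i$, where $i$ is the last member of $\theta$. The Boolean clauses are standard, and
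\begin{align*}
M,w\vDash I_i\varphi&\ \text{ iff }\ M,v\vDash\varphi\text{ whenever }w\sim_i v;\\
M,w\vDash A_\theta\varphi&\ \text{ iff }\ \text{all atoms of $\varphi$ belong to }\mathscr A_\theta;\\
M,w\vDash E_\theta\varphi&\ \text{ iff }\ M,w\vDash A_\theta\varphi,\text{ and }M,v\vDash\varphi\text{ whenever }wR_\theta v.
\end{align*}
\end{df}
We write $M\vDash\varphi$ for truth at all worlds. We allow empty awareness sets. To meet the non-emptiness requirement of \cite{Kubono}, add one idle atom of which everybody is aware.

Let $X=\{0,1\}^{\mathcal P}$ be the cube of valuations, and let $\bar w\in X$ be the valuation at $w$. The uniform probability measure on any cube is denoted by $\mu$.

\begin{df}
A model is \emph{full} if $w\mapsto\bar w$ maps $W$ onto $X$. The \emph{information partition} $\Pi_i$ is the finest partition of $X$ in which $\bar w$ and $\bar v$ share a cell whenever $w\sim_i v$.
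\end{df}
Several worlds may have the same valuation. The number $|\Pi_i|$ of cells is at most the number of classes of $\sim_i$. Every partition of $X$ is an information partition, as one sees by taking $W=X$.

\begin{df}
Let $\Pi$ be a partition of $X$ and $U\subseteq\mathcal P$. Then $\Pi/U$ is the finest coarsening of $\Pi$ in which valuations that differ only on $U$ share a cell. The \emph{erasure number} $\tau(\Pi)$ is the least $|U|$ with $|\Pi/U|=1$. A \emph{certificate} for $x\in X$ is a set $J\subseteq\mathcal P$ such that every valuation agreeing with $x$ on $J$ lies in the cell of $x$. Its least size is denoted by $\cert(\Pi,x)$.
\end{df}
We say that $\Pi/U$ results from \textit{hiding} $U$. Note that $(\Pi/U)/U'=\Pi/(U\cup U')$.

\subsection{Properties}
Write $x^p$ for $x$ with the atom $p$ flipped. The \textit{support} $\supp(S)$ of $S\subseteq X$ is the set of atoms whose flip does not preserve $S$. The values on $\supp(S)$ determine membership in $S$. The unions of cells of $\Pi/U$ are exactly the unions of cells of $\Pi$ whose support is disjoint from $U$.

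The first lemma gives the logical meaning of $\tau$ and $\cert$.

\begin{lemma}\label{l:logic}
Let $M$ be full, $w\in W$, $i$ the last member of $\theta$, and $U=\mathcal P\setminus\mathscr A_\theta$.
\begin{enumerate}
\item $wR_\theta v$ iff $\bar w$ and $\bar v$ share a cell of $\Pi_i/U$.
\item $|\Pi_i/U|=1$ iff every propositional $\varphi$ with $M,w\vDash E_\theta\varphi$ is a tautology.
\item $\cert(\Pi_i/U,\bar w)$ is the least length of a conjunction $\gamma$ of literals true at $w$ such that $M\vDash\gamma\to\varphi$ for every formula $\varphi$ with $M,w\vDash E_\theta\varphi$. A shortest such $\gamma$ uses only atoms in $\mathscr A_\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The relation $R_\theta$ relates any two worlds with the same valuation, so it is the inverse image of a partition of $X$. This partition coarsens $\Pi_i$ and, by fullness, joins any two valuations that differ only on $U$. Conversely, the inverse image of $\Pi_i/U$ contains $\sim_i$ and $\approx_\theta$. This proves (1).

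Let $S$ be the cell of $\bar w$ in $\Pi_i/U$. By (1), every formula explicitly known at $w$ holds at all worlds with valuation in $S$. If $S\ne X$, then $S$ is defined by a non-tautological propositional formula over $\mathscr A_\theta$, and this formula is explicitly known at $w$. This proves (2). It also shows that $\gamma$ has the property in (3) iff all valuations satisfying $\gamma$ lie in $S$. Literals over $U$ can be deleted because $\supp(S)\cap U=\emptyset$.
\end{proof}

From now on we can work with partitions of cubes. We use two elementary facts repeatedly. Let $\pi_J$ denote projection to the atoms in $J$.

\begin{lemma}\label{l:merge}
If $U$ meets the supports of $h$ cells of $\Pi$, then $|\Pi/U|\le|\Pi|-h/2$. If $U$ contains the support of some cell, then $|\Pi/U|=1$.
\end{lemma}
\begin{proof}
A cell whose support meets $U$ is merged with another cell. Merging a group of $s\ge2$ cells lowers the count by $s-1\ge s/2$. If $\supp(S)\subseteq U$, every valuation can be moved into $S$ by changing it on $U$.
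\end{proof}

\begin{lemma}\label{l:sep}
If $S,S'\subseteq X$ are disjoint and $J=\supp(S)\cap\supp(S')$, then $\pi_JS$ and $\pi_JS'$ are disjoint.
\end{lemma}
\begin{proof}
If $y\in S$ and $y'\in S'$ agreed on $J$, some valuation would agree with $y$ on $\supp(S)$ and with $y'$ on $\supp(S')$. It would lie in $S\cap S'$.
\end{proof}

Fullness cannot simply be dropped. Let $|\mathcal P|=n$, let $W$ consist of the valuations with at most $n/4$ or at least $3n/4$ true atoms, and tell the agent which case holds. Her two classes stay separate whenever fewer than $n/2$ atoms are hidden. At the all-false world, more than $n/4$ literals are then needed to entail what she knows.

\subsection{Formalization of the Example}
For $1\le s<t\le4$, let $p_{st}$ mean that $s$ beats $t$, and let $W=X$. The relation $\sim_i$ is the identity. The partition $\Pi_j$ has a cell $S_s$ for each possible undefeated player $s$, and a cell $S_0$ where nobody is undefeated. Put $\mathscr A_{(i)}=\mathscr A_{(j)}=\mathcal P$ and $\mathscr A_{(i,j)}=\mathcal P\setminus\{p_{12},p_{34}\}$.

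Take a valuation in $S_1$ in which $2$ loses to $3$. Flipping $p_{12}$ moves it into $S_0$. By symmetry, each $S_s$ is merged with $S_0$ when $p_{12}$ and $p_{34}$ are hidden. Hence, for $w\in S_1$,
\[
M,w\vDash E_{(j)}p_{13}\wedge A_{(i,j)}p_{13}\wedge E_{(i)}\neg E_{(i,j)}p_{13}.
\]

\section{Chosen Unawareness}

All maxima in this section range over cubes of arbitrary finite dimension.

\subsection{Cells of Arbitrary Size}
If there are at least two cells, hiding a suitable atom lowers their number. This gives $\tau(\Pi)\le|\Pi|-1$. Because flips commute, one can always do twice as well.

\begin{lemma}\label{l:two}
If $|\Pi|\ge3$, there is an atom $p$ with $|\Pi/\{p\}|\le|\Pi|-2$.
\end{lemma}
\begin{proof}
Say that an atom \textit{links} two distinct cells if its flip takes a point of one into the other. If the lemma fails, each atom links at most one pair. Choose $p$, $x$ and distinct cells $S,S'$ with $x\in S$ and $x^p\in S'$. Let $Q$ be the set of atoms that link this pair. Flips in $Q$ preserve $S\cup S'$.

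Suppose that $y\in S$, $y^p\in S'$ and $q\notin Q$. We claim that $y^q\in S$ and $y^{qp}\in S'$. The atom $q$ links at most one pair, and this pair is not $\{S,S'\}$, so flipping $q$ preserves $S$ or $S'$. By symmetry, assume that it preserves $S$. Then $y^q\in S$, so $y^{qp}\in S\cup S'$. Since $y^{qp}=y^{pq}$, $y^p\in S'$ and $q\notin Q$, we have $y^{qp}\notin S$. The claim follows.

Every valuation is reached from $x$ by flips outside $Q$ followed by flips in $Q$. The former stay in $S$ by the claim, and the latter stay in $S\cup S'$. Hence $X=S\cup S'$, a contradiction.
\end{proof}

\begin{thm}\label{t:half}
For $k\ge2$, the maximum of $\tau(\Pi)$ over partitions with $k$ cells is $\lfloor k/2\rfloor$.
\end{thm}
\begin{proof}
The upper bound follows from Lemma~\ref{l:two} by induction, since one cell needs no atom and two cells need one. The lower bound is trivial for $k\le3$. For $k\ge4$, take Example 1 with $r=k-1$ players. The cell where nobody is undefeated is non-empty, so there are $k$ cells. If fewer than $r/2$ matches are hidden, some player takes part in none of them, and her cell is not merged with any other. Thus $\tau\ge\lceil r/2\rceil=\lfloor k/2\rfloor$.
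\end{proof}

\subsection{Cells of Bounded Size}
The extremal partition above has cells of measure $2^{-(k-2)}$. We now exclude very small cells. For integers $b\ge1$ and $2\le k\le2^b$, let $\tau_{\max}(k,b)$ be the maximum of $\tau(\Pi)$ over partitions with at most $k$ cells, each of measure at least $2^{-b}$.

We use Shearer's product theorem \cite{CGFS}: if every atom lies in exactly $d$ of the sets $J_1,\dots,J_r$, then $|S|^d\le\prod_s|\pi_{J_s}S|$ for all $S\subseteq X$. Equivalently,
\begin{equation}\label{e:shearer}
\mu(S)^d\le\prod_s\mu(\pi_{J_s}S).
\end{equation}
In this form it is enough that every atom lies in at most $d$ sets, because we may pad the family with singletons.

\begin{lemma}\label{l:popular}
If $\Pi$ has $m\ge2$ cells, each of measure at least $2^{-b}$, then some atom lies in the supports of at least $(m+b-1)/b$ cells.
\end{lemma}
\begin{proof}
Let $d$ be the largest number of supports that contain a common atom. Put $J(S,S')=\supp(S)\cap\supp(S')$. For a fixed cell $S$, every atom lies in at most $d-1$ of the sets $J(S,S')$ with $S'\ne S$. Apply \eqref{e:shearer} and multiply over $S$:
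\[
2^{-b(d-1)m}\le\prod_{S}\ \prod_{S'\ne S}\mu(\pi_{J(S,S')}S)\le4^{-\binom m2}.
\]
The second inequality holds because, by Lemma~\ref{l:sep}, the two factors belonging to an unordered pair have sum at most $1$. Hence $b(d-1)\ge m-1$.
\end{proof}

For the lower bound, we replace each player of the tournament by a group with substitutes. Substitutes are weaker than those they replace. Their strengths are chosen so that using a few of them costs little probability.

\begin{lemma}\label{l:league}
Let $m,t,b$ be positive integers such that $t$ divides $m$ and $b\ge10(m+t)$. There is a partition $\Pi$ with at most $m4^t$ cells, whose measures are positive multiples of $2^{-b}$, such that $\tau(\Pi)>mt/2$.
\end{lemma}
\begin{proof}
\textit{Players and matches.} There are $m$ \textit{groups}. Group $g$ consists of the \textit{clubs} $(g,1),\dots,(g,t)$, and each club has $t+1$ players, of ranks $1,\dots,t+1$. Fix a map $c$ from groups to $\{1,\dots,t\}$ that takes each value $m/t$ times. For $g\ne g'$, call the clubs $(g,c(g'))$ and $(g',c(g))$ \textit{rivals}. Each club has at most $m/t$ rivals. Two players have a match iff they belong to the same club or to rival clubs.

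Suppose first that matches are independent and that rank $r$ beats rank $s$ with probability $s^2/(r^2+s^2)$. By Euler's product for $\sinh$, a player of rank $r$ wins all her matches against any one club, her own included, with probability at least
\[
\prod_{s\ge1}\Bigl(1+\frac{r^2}{s^2}\Bigr)^{-1}=\frac{\pi r}{\sinh\pi r}>e^{-\pi r}>2^{-5r}.
\]
Now give each match $L\ge b$ atoms of its own, and divide their assignments between the two outcomes so as to approximate these probabilities within $2^{-L}$. Only finitely many strict inequalities are involved, so the bound $2^{-5r}$ persists for large $L$. A player of rank $r$ is then undefeated on a set of measure at least $2^{-5r(1+m/t)}$.

\textit{Cells.} A \textit{team} consists of one player from each club of a single group, with ranks summing to at most $2t$. There are $m\binom{2t}t<m4^t\le2^b$ teams. To each team associate the event that all its members are undefeated. Teammates do not play each other, so this event has measure at least $2^{-10t(1+m/t)}\ge2^{-b}$.

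These events are pairwise disjoint. Two teams of the same group contain different players of some club, and two teams of different groups contain players of rival clubs. In both cases the two players have a match. Shrink each event to a set of measure exactly $2^{-b}$ that still depends only on the atoms of its members' matches. This is possible because $L\ge b$. Let $\Pi$ consist of these sets and the complement of their union.

\textit{Erasure number.} Let $|U|\le mt/2$. Call a player \textit{affected} if one of her matches has an atom in $U$. At most $mt$ players are affected, so some group has at most $t$ of them. In each club of that group, choose the unaffected player of least rank. Her rank exceeds the number of affected players in her club by at most one, so the chosen ranks sum to at most $2t$. The cell of this team has support disjoint from $U$. Hence $|\Pi/U|\ge2$.
\end{proof}

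\begin{thm}\label{t:quad}
There is an absolute constant $c>0$ such that, for all integers $b\ge1$ and $2\le k\le2^b$,
\[
c\,b\ln(1+k/b)\ \le\ \tau_{\max}(k,b)\ \le\ 2b\ln(1+k/b).
\]
The maximum of $\tau(\Pi)$ over partitions into $2^b$ cells of equal size is $\Theta(b^2)$.
\end{thm}
\begin{proof}
For the upper bound, repeatedly hide the atom given by Lemma~\ref{l:popular}. Cells only grow, so the lemma remains applicable until one cell is left. By Lemma~\ref{l:merge}, each step multiplies $m+b-1$ by at most $1-1/(2b)$, where $m$ is the current number of cells. If the process takes $s$ steps, then $b\le(k+b-1)e^{-s/(2b)}$. This gives the bound.

For the lower bound, $\tau_{\max}(k,b)\ge1$ always holds, so we may assume $b\ge20$. There are two cases.
\begin{itemize}
\item Suppose $k\le4b$, and put $k'=\min(k,b)$. If $k'\ge4$, the tournament with $k'-1$ players has cells of measure $2^{-(k'-2)}$ and a remaining cell of measure at least $1/4$. Hence $\tau_{\max}(k,b)\ge\lfloor k'/2\rfloor$, which is also true for $k'\le3$. Finally, $\lfloor k'/2\rfloor\ge k/12\ge\frac1{12}b\ln(1+k/b)$.
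\item Suppose $k>4b$. Put $t=\min(\lfloor\log_4(k/b)\rfloor,\lfloor b/20\rfloor)$, and let $m$ be the largest multiple of $t$ not exceeding $b/20$. Then $m\ge b/40$, $10(m+t)\le b$ and $m4^t\le k$. Since $k\le2^b$, both terms in the definition of $t$ are at least a constant multiple of $\ln(1+k/b)$. Lemma~\ref{l:league} gives the bound.
\end{itemize}
For $k=2^b$ and $b\ge20$ the second case applies. The remaining cell in Lemma~\ref{l:league} can be cut into pieces of measure $2^{-b}$, and refining a partition does not lower $\tau$. This proves the last statement.
\end{proof}

\section{Random Unawareness}

For $0<\eps<1$, a set $U\subseteq\mathcal P$ is \textit{$\eps$-random} if it contains each atom independently with probability $\eps$. In this section the cells may have arbitrary sizes.

\subsection{Upper Bounds}
Random unawareness need not erase knowledge: an agent who observes a single atom keeps her knowledge with probability $1-\eps$. We show that whatever survives has a short certificate. Cells with large supports are likely to be merged, and among cells with small supports, a few literals rule out many at once.

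\begin{thm}\label{t:cert}
Let $\Pi$ have at most $k\ge2$ cells, let $x\in X$ be fixed, and let $0<\delta<1$. If $U$ is $\eps$-random, then with probability at least $1-\delta$,
\[
\cert(\Pi/U,x)\le\frac{\lceil8\ln(k/\delta)\rceil^2}{\eps}.
\]
\end{thm}
\begin{proof}
Put $N=\lceil8\ln(k/\delta)\rceil$ and $d=N/\eps$. Let $U_1,\dots,U_N$ be independent $(1/d)$-random sets. Their union contains each atom independently with probability at most $\eps$, so we may couple them with $U$ in such a way that all are subsets of $U$.

We run $N$ rounds. We maintain a set $J$ of atoms and a partition $\Sigma$ of the subcube $X_J$ of valuations that agree with $x$ on $J$. Every cell of $\Sigma$ will be contained in a cell of $\Pi/U$. Initially $J=\emptyset$ and $\Sigma=\Pi$.

In round $s$, regard $X_J$ as a cube over $\mathcal P\setminus J$, and let $m=|\Sigma|$. If $m=1$, do nothing. Otherwise call a cell \textit{wide} if its support in this cube has more than $d$ atoms, and \textit{narrow} if not.
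\begin{itemize}
\item Suppose that at least $m/2$ cells are wide. Replace $\Sigma$ by $\Sigma/(U_s\setminus J)$. The set $U_s$ is independent of the earlier rounds, and it meets each wide support with probability at least $1-(1-1/d)^d>1/2$. By Lemma~\ref{l:merge}, the number of cells falls by at least $m/8$ in expectation.
\item Otherwise $h\ge(m+1)/2$ cells are narrow. Say that $S$ \textit{excludes} $S'$ if no point of $S'$ agrees with $x$ on $\supp(S)$. Of any two distinct cells, one excludes the other: by Lemma~\ref{l:sep}, the restriction of $x$ to their common support lies outside one of the two projections. Hence some narrow cell $S$ excludes at least $(h-1)/2\ge(m-1)/4$ other cells. Add $\supp(S)$ to $J$ and restrict $\Sigma$ to the new subcube. The excluded cells disappear.
\end{itemize}
Both moves preserve the invariant, and each round multiplies the expectation of $|\Sigma|-1$ by at most $7/8$. After $N$ rounds,
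\[
\Pr[\,|\Sigma|>1\,]\le k(7/8)^N\le ke^{-N/8}\le\delta .
\]
If $|\Sigma|=1$, then $X_J$ lies in one cell of $\Pi/U$, so $J$ is a certificate for $x$. Its size is at most $Nd=N^2/\eps$.
\end{proof}

By Lemma~\ref{l:logic}(3), this one conjunction of literals entails, in a full model, every formula that the agent explicitly knows at the given world, whatever its modal depth.

In Theorem~\ref{t:cert} the world is fixed before $U$ is drawn. A larger bound holds for all worlds together. The \textit{degree} of a real function on $X$ is the degree of its unique multilinear polynomial. We use a theorem of Nisan and Szegedy \cite{NS}: if a Boolean function has degree at most $D$, then at any input there are at most $2D^2$ pairwise disjoint sets of variables such that flipping any one of these sets changes the value.

\begin{thm}\label{t:tree}
Let $\Pi$ have at most $k\ge2$ cells, let $0<\delta<1$, and put $D=\eps^{-1}\ln(k/\delta)$. If $U$ is $\eps$-random, then with probability at least $1-\delta$ there is a decision tree of depth at most $2D^3$ that queries atoms and finds the cell of $\Pi/U$ containing any given valuation.
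\end{thm}
\begin{proof}
Order the multilinear monomials by degree, breaking ties arbitrarily. The functions that are constant on the cells of $\Pi$ form a vector space of dimension at most $k$. Functions with distinct leading monomials are linearly independent, so at most $k$ leading monomials occur in this space. A monomial of degree greater than $D$ avoids $U$ with probability at most $e^{-\eps D}=\delta/k$. Thus, with probability at least $1-\delta$, the set $U$ meets every leading monomial of degree greater than $D$. Assume this. The indicator of a cell of $\Pi/U$ belongs to the space and contains no variable from $U$, so it has degree at most $D$.

We build the tree as in \cite{Mid}. As long as the subcube determined by the answers meets two cells, choose a cell $S$ whose indicator is not constant on that subcube. Query the at most $D$ variables of a monomial of maximum degree in the restricted indicator.

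Consider an input $x$ and one such round. If all other variables are fixed as in $x$, the chosen monomial keeps its coefficient. Hence flipping some set of the queried variables changes membership in $S$, and so moves $x$ out of its own cell. The sets obtained in different rounds are disjoint. The Nisan--Szegedy bound, applied to the indicator of the cell of $x$, allows at most $2D^2$ rounds.
\end{proof}

\subsection{Lower Bounds}
A DNF is \textit{unambiguous} if no assignment satisfies two of its terms. We use the following result of Pabbaraju.

\begin{lemma}[{\cite[Theorem 1]{Pab}}]\label{l:dnf}
There are an integer $C_0$ and a constant $c_0>0$ with the following property. For every sufficiently large $r$, there are an unambiguous DNF $F$ on $r^2$ variables, with at most $C_0r$ literals per term, and a falsifying assignment $z$, such that at least $c_0r^2$ values of $z$ must be fixed to force $F$ to be false.
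\end{lemma}

A single hidden variable would destroy a term of $F$. We therefore encode the terms so that all of them survive.

\begin{thm}\label{t:low}
There is an absolute constant $c>0$ such that the following holds for every sufficiently large $b$ and every $0<\eps\le1/8$. There are a partition $\Pi$ of a cube with at most $2^b$ cells and a valuation $x$ such that, for $\eps$-random $U$, with probability at least $9/10$,
\[
\cert(\Pi/U,x)\ge
\begin{cases}
c\,b^2/\eps&\text{if }\eps\le1/b,\\
c\,b^2/(\eps\ln b)&\text{if }1/b<\eps\le1/8.
\end{cases}
\]
\end{thm}
\begin{proof}
Take $F$ from Lemma~\ref{l:dnf} and put $u=C_0r$. Delete contradictory terms, and negate variables so that $z$ is all-false. Then every term has a positive variable, and any set containing a positive variable of every term has at least $c_0r^2$ elements. By unambiguity there are at most $2^u$ terms, and any two of them contain some variable with opposite signs.

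Give each variable $v$ its own $L=40\ell$ \textit{blocks} of $h$ atoms each. The integers $\ell$, $h$ and $r$ are chosen below. For a valuation $y$, let $y_v\in\{0,1\}^L$ list the parities of the blocks of $v$. Let $\Delta_v\subseteq\{1,\dots,L\}$ index the blocks of $v$ that meet $U$. Let $x$ be the all-false valuation. A set $J$ of atoms \textit{covers} $v$ if it contains more than $\ell$ entire blocks of $v$.

In both cases we construct $\Pi$ so that, with probability at least $9/10$, every term $T$ has a set $S_T$ with two properties:
\begin{itemize}
\item[(a)] $S_T$ is a union of cells of $\Pi$, its support avoids $U$, and $x\notin S_T$;
\item[(b)] if $J$ covers no positive variable of $T$, then some point of $S_T$ agrees with $x$ on $J$.
\end{itemize}
By (a), the cell of $x$ in $\Pi/U$ is disjoint from every $S_T$. By (b), a certificate for $x$ must cover a positive variable of every term. Therefore
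\begin{equation}\label{e:low}
\cert(\Pi/U,x)\ge c_0r^2\ell h.
\end{equation}

\textit{The case $\eps\le1/b$.} Put $\ell=3u$, and let $r$ be largest with $u+L+1\le b$. Then $r=\Theta(b)$. Put $h=\lfloor1/(\eps L)\rfloor\ge1$, so that $\ell h\ge1/(80\eps)$.

For each $\sigma\subseteq\{1,\dots,L\}$ with $|\sigma|\le\ell$, choose $z_\sigma\in\{0,1\}^L$ so that these words have Hamming distance greater than $4\ell$ from each other and from $0$. A greedy choice succeeds. Indeed, a ball of radius $4\ell=L/10$ has at most $2^{H(1/10)L}<2^{L/2}$ points, where $H$ is the binary entropy, and the number of sets $\sigma$ is smaller still.

Let $S(T,\sigma)$ consist of the valuations $y$ such that
\begin{itemize}
\item for each negative variable $v$ of $T$, the word $y_v$ vanishes outside $\sigma$;
\item for each positive variable $v$ of $T$, the word $y_v$ differs from $z_\sigma$ in at most $\ell$ positions outside $\sigma$.
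\end{itemize}
In this set, $y_v$ is within distance $2\ell$ of $0$ or of $z_\sigma$, according to the sign of $v$. Hence the sets are pairwise disjoint: for distinct terms use a variable with opposite signs, and for one term with distinct $\sigma$ use a positive variable. None of the sets contains $x$. Together with the complement of their union, they form a partition $\Pi$ with at most $2^{u+L}+1\le2^b$ cells.

The variables of a term own at most $uLh\le u/\eps$ atoms. If $Z$ of these lie in $U$, then $\mathbb E[2^Z]\le(1+\eps)^{u/\eps}\le e^u$, so $\Pr[Z>\ell]\le(e/8)^u$. Thus $Z\le\ell$ holds for all terms with probability at least $1-(e/4)^u\ge9/10$. In that event put $S_T=S(T,\sigma)$, where $\sigma$ is the union of the sets $\Delta_v$ over the variables of $T$. Property (a) is immediate. For (b), start from $x$ and, for each positive variable, give every block not contained in $J$ the parity prescribed by $z_\sigma$, using an atom outside $J$. Now \eqref{e:low} gives the first bound.

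\textit{The case $1/b<\eps\le1/8$.} Put $\ell=\lceil3\ln r\rceil$, and let $r$ be largest with $uL+1\le b$. Then $r\ell=\Theta(b)$ and $r=\Theta(b/\ln b)$. Put $h=\lfloor1/(8\eps)\rfloor\ge1/(16\eps)$.

Read $v$ as true if $y_v$ has at least $20\ell$ ones, and as false otherwise. Form one cell for each term $T$ and each choice of the words $y_v$, for $v$ in $T$, under which $T$ is read as true. These cells are disjoint by unambiguity, and each has measure at least $2^{-uL}$. Together with the complement of their union, they form a partition $\Pi$ with at most $2^{uL}+1\le2^b$ cells.

Blocks meet $U$ independently, each with probability at most $1/8$. Hoeffding's inequality gives $\Pr[|\Delta_v|>10\ell]\le e^{-L/32}\le r^{-3}$. Thus $|\Delta_v|\le10\ell$ for all $v$ with probability at least $1-1/r\ge9/10$. In that event let $S_T$ require at least $20\ell$ ones outside $\Delta_v$ for each positive variable $v$ of $T$, and no ones outside $\Delta_v$ for each negative one. Every point of $S_T$ reads $T$ as true, so (a) holds. Property (b) holds because an uncovered variable has at least $29\ell$ blocks that avoid $U$ and are not contained in $J$. Now \eqref{e:low} gives the second bound.
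\end{proof}

\subsection{Unawareness along a Chain}
Suppose that the first member of a chain is aware of all atoms, and that each further step of the chain loses each remaining atom independently with probability $\eps$. After $s\ge1$ steps, the awareness set is $(1-\eps)^s$-random. Theorems~\ref{t:cert} and \ref{t:tree} therefore apply from the first step on. Deeper in the chain, knowledge disappears at a rate that does not depend on the number of atoms.

\begin{thm}\label{t:chain}
In a full model, let $\theta$ be a chain whose awareness set arises from $s\ge1$ such steps, and let its last member $i$ satisfy $|\Pi_i|\le2^b$. The probability that $E_\theta\varphi$ holds at some world for some propositional non-tautology $\varphi$ is at most $2b(1-\eps)^s$.
\end{thm}
\begin{proof}
Put $\rho=(1-\eps)^s$ and $m=\lfloor1/\rho\rfloor\ge1/(2\rho)$. Call $B\subseteq\mathcal P$ \textit{informative} if it contains the support of a non-empty proper union of cells of $\Pi_i$. By Lemma~\ref{l:logic}(2), we must bound the probability $\alpha$ that a $\rho$-random set is informative.

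Assign each atom independently to at most one of $B_1,\dots,B_m$, to each with probability $\rho$. If $t$ of these sets are informative, we obtain $t$ non-empty proper unions of cells with pairwise disjoint supports. All $2^t$ patterns of membership in them occur, so $t\le b$. Taking expectations gives $m\alpha\le b$.
\end{proof}

For an agent who observes exactly $b$ atoms, the probability is $1-(1-\rho)^b$. The bound therefore has the right order whenever $b\rho\le1$.

\section{Related Work}

The closest work is the line that defines the semantics. Kubono, Racharak and Tojo \cite{KRT} combined awareness-dependent indistinguishability with accessibility, and Kubono \cite{Kubono} added chains. Kubono and Tojo \cite{KT} showed that a related logic without chains is more expressive than that of \cite{FH}. Their geometry example exhibits a student who loses a conclusion by overlooking a premise. These papers establish that such losses can occur, and they concentrate on proof systems and expressivity. To our knowledge, the extent of the loss has not been bounded before. Awareness bisimulation \cite{DFVW} and unawareness structures \cite{HMS} also identify situations that differ outside an agent's vocabulary. They do not define knowledge by the relation $R_\theta$, and we make no claim about them.

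For a uniformly random valuation, the cell of $\Pi/U$ is the common part, in the sense of G\'acs and K\"orner \cite{GK}, of the cell of $\Pi$ and the atoms outside $U$. Our theorems can be read as statements about that common part. Theorem~\ref{t:tree} resembles H\aa stad's switching lemma \cite{Has}. That lemma fixes most variables of a formula of small width, whereas we hide a small fraction of the variables of an arbitrary function with few values.

Several of our tools come from complexity theory. The partition in Theorem~\ref{t:half} is the one underlying the sink function of \cite{CMS}. The two moves in Theorem~\ref{t:cert} adapt the sampling in rounds used for polymatroids \cite{CCV} and Yannakakis's halving argument for cliques and independent sets \cite{Yan}. The passage from degree to decision trees in Theorem~\ref{t:tree} is due to Midrij\=anis \cite{Mid}. Theorem~\ref{t:low} rests on Pabbaraju's DNFs \cite{Pab}, which sharpen those of Balodis et al.\ \cite{BBGJK}. Our addition there is the encoding that withstands hidden atoms.

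The match probabilities in Lemma~\ref{l:league} have the Bradley--Terry form \cite{BT}. Resolving conflicts between groups by comparing ranks is reminiscent of the bucket construction in \cite{Pab}. The terms of a DNF cannot themselves serve as the cells in that lemma. If even one cell is a subcube of measure at least $2^{-b}$, then $\tau\le b$ by Lemma~\ref{l:merge}.

\section{Conclusion}

We measured the effect of unawareness on explicit knowledge in full models of $\mathcal{ALPC}$ over finitely many atoms. For chosen unawareness, we found the worst-case erasure number exactly in terms of the number of cells, and up to a constant factor when a minimum cell size is also given. For random unawareness, we showed that the knowledge surviving at a fixed world is likely to follow from a number of literals quadratic in the agent's bits of information. For modelling, this means that attributing a little unawareness to another agent can be a strong assumption about what she knows, even when the vocabulary is large.

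Some questions remain. A factor of $\log b$ separates Theorems~\ref{t:cert} and \ref{t:low} for $1/b<\eps\le1/8$. We do not know whether the cubic bound of Theorem~\ref{t:tree} can be made quadratic. It would also be useful to know which logical dependencies among atoms still allow bounds that are independent of the size of the vocabulary.

\end{document}
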